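# Logarithmically Conditioned Stable Approximation of Unstable Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced model that has become unstable is commonly repaired by keeping its stable part and replacing its antistable part. We determine how strongly a repair must amplify $L_\infty$-perturbations of the transfer function. We consider systems of order at most $n$ with at most $k$ unstable poles and no imaginary poles, and repairs that leave stable systems unchanged. For fixed numbers of inputs and outputs, the smallest possible Lipschitz constant is of exact order $\min\{k,\log n\}$. For repairs that keep the stable part and compute the replacement from the antistable part alone, it is of exact order $k$. The logarithmic bound is attained by a nonlinear map that also modifies the stable part. Its error is within a factor $O(\log n)$ of the optimal $RH_\infty$-error. It may increase the order, but only polynomially.

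## 1 Introduction

Model reduction and identification produce descriptor systems
$$E\dot x=Ax+Bu,\qquad y=Cx+Du,$$
with $m$ inputs, $p$ outputs and transfer function $G(s)=C(sE-A)^{-1}B+D$. The result may be unstable although the underlying process is stable. Motivated by round-off errors, Köhler [9] proposed to replace such a model by a nearest stable one, and gave explicit optimal $RH_2$- and $RH_\infty$-approximations. Both start from the decomposition $G=G_++G_-$ into a stable and an antistable part. The first discards $G_-$, and the second replaces it by a solution of the Nehari problem. This kind of post-processing is also used in data-driven modelling [6].

A method meant for inexact data should not be very sensitive to them. We therefore ask for the smallest condition number, that is, Lipschitz constant in the $L_\infty$-norm, of *any* map that stabilizes systems and leaves stable systems unchanged. For systems of order at most $n$ with at most $k$ unstable poles and no imaginary poles, and for fixed $p,m$, Theorem 3.11 gives the answer up to constant factors:

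| Class of methods | Optimal condition number |
|---|---|
| keep $G_+$, compute the replacement from $G_-$ | $k$ |
| all methods | $\min\{k,\log n\}$ |

Within the usual scheme, the $RH_2$-approximation is thus optimally conditioned up to a constant. When $k$ is comparable to $n$, the scheme itself is exponentially worse than necessary.

Some related facts are classical. Estimates of $G_+$ in terms of the number of poles were given by Gonchar and Grigoryan [5], and a linear bound follows from Glover [4]. The optimal $H_\infty$-approximation is discontinuous; see [12]. Without a bound on the order there is no Lipschitz retraction onto $H_\infty$, by the averaging arguments of Rudin [14] and Lindenstrauss [10]. For trigonometric polynomials of degree $n$, the same arguments give the order $\log n$ of the Lebesgue constants. In that case the poles are fixed and discarding $G_-$ already attains this order. To our knowledge, the problem with free poles has not been solved before.

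For the lower bounds we place poles one after another, with rapidly decreasing residues, where the given method is most sensitive. For the upper bound we remove small details of $G$, stable or not, and correct the remainder with analytic cut-off functions. Such cut-offs go back to Jones [7] and Bourgain [3]. The main difficulty here is to make them depend on $G$ with a bounded Lipschitz constant, although the poles of $G$ do not even depend continuously on $G$.

Section 2 collects notation and tools. Section 3 states and solves the problem. Section 4 summarizes the construction, gives examples and discusses limitations.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. For functions, $\|\cdot\|$ is the essential supremum of the spectral norm. For operators, $\|\cdot\|$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_2}$ are the operator, trace and Hilbert–Schmidt norms.

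**Definition 2.1.** $RL_\infty$ is the space of real rational $p\times m$ matrices that are bounded on $\mathrm i\mathbb R$, and $RH_\infty$ is the subspace of stable ones. Each $G\in RL_\infty$ is uniquely $G_++G_-$, with $G_+$ stable and $G_-$ strictly proper and antistable. The *order* $\operatorname{ord}G$ is the McMillan degree, and $\operatorname{ord}G_-$ is the number of unstable poles. For $F\in L_\infty$ we set $\sigma_1(F):=\operatorname{dist}(F,H_\infty)$.

**Remark 2.2.** The transfer function of a descriptor system may contain an additional polynomial without constant term. Two systems at finite $L_\infty$-distance have the same such polynomial. It is copied to the approximation, so we omit it.

The substitution $z=(1-s)/(1+s)$ preserves norms, orders and real coefficients. In the proofs we work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $z=e^{\mathrm ix}$. A rational function is then stable if it has no pole in the closed unit disc $\overline{\mathbb D}$.

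We write $|x-x'|$ for arc distance and $I(x,r)$ for the closed arc with centre $x$ and radius $r$, which is $\mathbb T$ if $r\ge\pi$. The diameter of $f(I)$ is $\operatorname{osc}_If$. The projections onto nonnegative and negative frequencies are $P_+$ and $P_-$. Further,
$$\|f\|_{\mathcal W}:=\sum_\nu|\hat f(\nu)|,\qquad b_a(z):=\frac{z-a}{1-\bar az}.$$

**Theorem 2.3** ([4], [9], [13]).

(a) For $F\in L_\infty$, the Hankel operator $u\mapsto P_-(Fu)$ on $H_2$ has norm $\sigma_1(F)$.

(b) For $F\in RL_\infty$ there is $F_0\in RH_\infty$ with $\|F-F_0\|=\sigma_1(F)$ and $\operatorname{ord}F_0\le\operatorname{ord}F$.

(c) For $F\in RL_\infty$ we have $\|F_-\|\le2\operatorname{ord}(F_-)\,\sigma_1(F)$.

Let $V_N$ be the de la Vallée Poussin operator, with Fourier multiplier $\min\{1,(2-|\nu|/N)_+\}$. For integers $N\geq1$ its norm on $L_\infty$ is at most $3$. For $N=1,2,4,\dots$ put $D_N:=P_-(V_N-V_{N/2})$. Then $\sum_ND_N=P_-$, and $D_N$ involves only frequencies in $(-2N,-N/2)$.

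The kernels of $V_N$ and $D_N$ are combinations of at most two modulated Fejér kernels, and their moduli are $\lesssim N/(1+N^2x^2)$. Since $D_N$ annihilates $H_\infty$,
$$\|D_Nf\|\lesssim\sigma_1(f).\tag{2.1}$$

**Definition 2.4.** A *node* of level $j\ge0$ is a pair $v=(j,i)$ with $0\le i<2^j$. Put
$$y_v:=2^{-j},\qquad x_v:=2\pi i\,y_v,\qquad z_v:=(1-y_v)e^{\mathrm ix_v}.$$
The node of level $0$ is the *root*. For $j\ge1$, let $h_v(x):=(1-|x-x_v|/(2\pi y_v))_+$. The *parents* of $v$ are the one or two nodes $u$ of level $j-1$ with $|x_u-x_v|\le2\pi y_v$. For an array $a=(a_v)$, let $(Sa)_v$ be its mean over the parents of $v$.

If $a$ vanishes at the root, the sum of $(a-Sa)_vh_v$ over the levels $1,\dots,j$ is the piecewise linear interpolant of the values $a_v$ of level $j$.

**Lemma 2.5.** We have
$$\Big\|\sum_{v\text{ of level }j}a_vh_v\Big\|_{\mathcal W}\lesssim\Big(\sum_{v\text{ of level }j}|a_v|^2\Big)^{1/2},\tag{2.2}$$
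$$\|D_Nh_v\|\lesssim\min\Big\{Ny_v,\frac1{Ny_v}\Big\},\qquad\sum_N|D_Nh_v(x)|\lesssim\frac{y_v}{y_v+|x-x_v|}.\tag{2.3}$$

*Proof.* The function in (2.2) and its derivative have $L_2$-norms $\lesssim2^{-j/2}\|a\|_2$ and $\lesssim2^{j/2}\|a\|_2$. Split its Fourier series at $|\nu|=2^j$ and apply the Cauchy–Schwarz inequality.

The first bound in (2.3) follows from $\|h_v\|_{L_1}\lesssim y_v$ and $|\hat h_v(\nu)|\lesssim1/(y_v\nu^2)$. If $|x-x_v|\ge4\pi y_v$, the kernel estimate also gives $|D_Nh_v(x)|\lesssim y_v/(N|x-x_v|^2)$. Summing geometric series gives the second bound. ∎

We identify $H_2$ with $\ell_2$. For an operator $Y=(Y_{ij})_{i,j\ge0}$ of finite rank, averaging over antidiagonals (see [13]) gives the function
$$\mathcal AY(z):=\sum_{i,j}\frac{Y_{ij}}{i+j+1}z^{i+j+1}.$$
Write a singular value decomposition as $Y=\sum s_lu_lv_l^\top$, with unit vectors $u_l\in\operatorname{ran}Y$ and $v_l\in\operatorname{ran}Y^\top$. Then
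$$(\mathcal AY)'=\sum_l s_lu_lv_l\in H_1.\tag{2.4}$$
Hence $\mathcal AY$ lies in the disc algebra and is absolutely continuous on $\mathbb T$. Its total variation and its norm are at most $2\pi\|Y\|_{S_1}$.

Let $G$ be scalar and rational without poles on $\mathbb T$, and put $H_G:=(\hat G(i+j+1))_{i,j\ge0}$. Then $\|H_G\|\le\|G\|$, $\|H_{\bar G}\|=\sigma_1(G)$, and on $\mathbb T$
$$G=\hat G(0)+\mathcal AH_G+\overline{\mathcal AH_{\bar G}}.$$
Let $a$ run, with multiplicities, through the poles of $G$ in $\mathbb D$ and the reflections $1/\bar\lambda$ of its other poles $\lambda$, including $\infty$. Put
$$B_G:=\prod_a b_a,\qquad\beta_G:=\sum_a(1-|b_a|^2)\ge1-|B_G|^2.$$
By Kronecker's theorem, $H_G$ and $H_{\bar G}$ have their ranges in $H_2\ominus B_GH_2$. For every finite Blaschke product $B$, the reproducing kernel of $H_2\ominus BH_2$ gives
$$(1-|z|^2)|u(z)|^2\le(1-|B(z)|^2)\|u\|_2^2\qquad(u\in H_2\ominus BH_2).\tag{2.5}$$

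## 3 Well-conditioned stable approximations

### 3.1 Problem statement

Let $n\ge2$ and $1\le k\le n$. Define
$$\mathcal R_{n,k}:=\{G\in RL_\infty;\ \operatorname{ord}G\le n,\ \operatorname{ord}G_-\le k\}.$$
A *stabilizer* is a map $\Phi:\mathcal R_{n,k}\to RH_\infty$ with $\Phi(G)=G$ for all stable $G\in\mathcal R_{n,k}$. As in [9], the order of $\Phi(G)$ is not prescribed. We call $\Phi$ *split* if $\Phi(G)=G_++\Phi(G_-)$ for all $G$.

> **Problem.** Determine the infimum $L_{n,k}$ of
> $$\operatorname{cond}\Phi:=\sup_{G\ne\tilde G}\frac{\|\Phi(G)-\Phi(\tilde G)\|}{\|G-\tilde G\|}$$
> over all stabilizers, and the infimum $L^{\rm split}_{n,k}$ over all split stabilizers.

**Lemma 3.1.** The $RH_2$-approximation $G\mapsto G_+$ has condition number at most $4k+1$.

*Proof.* Apply Theorem 2.3(c) to $G-\tilde G$, which has at most $2k$ unstable poles. ∎

### 3.2 Lower bounds

Embedding scalar functions as the $(1,1)$ entry, and reading off that entry of the result, reduces the lower bounds to $p=m=1$.

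Fix $q>1$ and put $r_j:=(1-q^{-j})^{1/2}$. Let $\mathcal F_j$ consist of the functions $\varphi=\bar\psi$ on $\mathbb T$, where
$$\psi=\omega b_a+\bar\omega b_{\bar a},\qquad|a|=r_j,\quad\omega\in\{1,\mathrm i\}.$$
These functions are real rational of order at most $2$.

The Hankel operator of $\bar b_a$ is $u\mapsto\langle u,e_a\rangle\bar z\bar e_a$, where $e_a=(1-|a|^2)^{1/2}/(1-\bar az)$. If $|a_j|=r_j$, then $|\langle e_{a_i},e_{a_j}\rangle|\le2q^{-|i-j|/2}$. So the Gram matrix of the $e_{a_j}$ has norm at most $1+4/(\sqrt q-1)$. For $\varphi_j\in\mathcal F_j$ and $t_j\in\mathbb R$, Theorem 2.3(a) yields
$$\sigma_1\Big(\sum_j t_j\varphi_j\Big)\le2\Big(1+\frac4{\sqrt q-1}\Big)\max_j|t_j|.\tag{3.1}$$

**Lemma 3.2.** Let $\mathcal E$ assign to every $g=\sum_{j=1}^\ell t_j\varphi_j$, with $\varphi_j\in\mathcal F_j$ and $t\in\mathbb R^\ell$, a function $\mathcal E(g)\in g+H_\infty$. Suppose that for every choice of the $\varphi_j$ the map $t\mapsto\mathcal E(\sum t_j\varphi_j)$ is $K$-Lipschitz for the maximum norm. Then
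$$K\ge\frac2\pi\Big(1-\frac1q\Big)\ell.$$

*Proof.* Fix $0<\theta<1$ and put $a_1:=r_1$. Suppose that $\varphi_1,\dots,\varphi_{j-1}$ and a point $a_j$ with $|a_j|=r_j$ have been chosen. Take $a=a_j$ in the definition of $\psi$. By the parallelogram law, one of the two values of $\omega$ gives a function $\psi_j$ with $|\psi_j'(a_j)|\ge|b_{a_j}'(a_j)|=q^j$. Put $\varphi_j:=\bar\psi_j$.

Let $u_j$ be the mean, over $t_i\in[0,\theta^i]$ for $i<j$, of
$$\theta^{-j}\Big[\mathcal E\Big(\sum_{i<j}t_i\varphi_i+\theta^j\varphi_j\Big)-\mathcal E\Big(\sum_{i<j}t_i\varphi_i\Big)\Big].$$
Then $u_j\in\bar\psi_j+H_\infty$. We extend $u_j$ harmonically to $\mathbb D$.

Let $\mu$ be harmonic measure at $a_j$ for the disc of radius $r=r_{j+1}$, and put $b(z):=r(z-a_j)/(r^2-\bar a_jz)$. This function vanishes at $a_j$ and is unimodular for $|z|=r$. Therefore
$$\int|u_j|\,d\mu\ge\Big|\int u_jb\,d\mu\Big|=\Big|\int\psi_j\bar b\,d\mu\Big|=\Big|\frac{\psi_j'(a_j)}{b'(a_j)}\Big|\ge1-\frac1q.$$
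Since $\sum_{i<j}|u_i|$ is subharmonic, we can choose $a_{j+1}$ of modulus $r_{j+1}$ with
$$\sum_{i\le j}|u_i(a_{j+1})|\ge\sum_{i<j}|u_i(a_j)|+1-\frac1q.$$

After $\ell$ steps put $\zeta:=a_{\ell+1}$. Averaging over phases gives a unimodular $\lambda$ with
$$\sum_j|\operatorname{Re}\lambda u_j(\zeta)|\ge\frac2\pi\Big(1-\frac1q\Big)\ell.$$
Let $f(t):=\operatorname{Re}\lambda\,\mathcal E(\sum t_j\varphi_j)(\zeta)$, again using the harmonic extension. This function is $K$-Lipschitz, so $\sum_j|\partial_jf|\le K$ almost everywhere.

Average $\partial_jf$ over the box $\prod_i[0,\theta^i]$, integrating first in $t_j$. Setting the variables $t_i$ with $i>j$ to zero changes $f$ by at most $K\theta^{j+1}$. So this average differs from $\operatorname{Re}\lambda u_j(\zeta)$ by at most $2K\theta$. Thus $K(1+2\ell\theta)\ge\frac2\pi(1-\frac1q)\ell$, and we let $\theta\to0$. ∎

**Theorem 3.3.** Every split stabilizer on $\mathcal R_{n,k}$ satisfies $\operatorname{cond}\Phi\ge\frac1\pi\lfloor k/4\rfloor-1$.

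*Proof.* Let $L:=\operatorname{cond}\Phi<\infty$ and $\ell:=\lfloor k/4\rfloor$. The map $\mathcal E(G):=G-\Phi(G)$ is $(L+1)$-Lipschitz and depends only on $G_-$.

Let $g,\tilde g$ lie in the span of $\varphi_1,\dots,\varphi_\ell$. Apply Theorem 2.3(b) to $F=\tilde g-g$, which has order at most $2\ell$. Then $g+F_0$ has order at most $4\ell\le k$, and
$$\|\mathcal E(\tilde g)-\mathcal E(g)\|=\|\mathcal E(\tilde g)-\mathcal E(g+F_0)\|\le(L+1)\sigma_1(F).$$
Combine (3.1) with Lemma 3.2 and let $q\to\infty$. ∎

For general stabilizers we first average over stable perturbations. The use of an invariant mean is standard in the study of nonlinear projections; see [2], [10].

**Theorem 3.4.** Every stabilizer on $\mathcal R_{n,k}$ satisfies
$$\operatorname{cond}\Phi\ge\max\Big\{1,\frac\ell{22}-1\Big\},\qquad\ell:=\min\Big\{\Big\lfloor\frac k2\Big\rfloor,\Big\lfloor\frac{\log n}7\Big\rfloor\Big\}.$$

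*Proof.* We have $L:=\operatorname{cond}\Phi\ge1$ because stable systems are fixed. Assume $L<\infty$ and $\ell\ge1$, so that $n>1096$. Take $q=25$ and $N=\lfloor n/4\rfloor$. Let $\mathcal P$ be the space of real polynomials in $z$ of degree at most $2N$.

For $g$ as in Lemma 3.2 and $P\in\mathcal P$ we have $g+P\in\mathcal R_{n,k}$. The function $g+P-\Phi(g+P)$ lies in $g+H_\infty$. Its norm is at most $(L+1)\|g\|$, since $\Phi(P)=P$. Define $\mathcal E(g)$ as its weak-$*$ average for a fixed translation-invariant mean on the abelian group $\mathcal P$. As $H_\infty$ is weak-$*$ closed, $\mathcal E(g)\in g+H_\infty$. Invariance gives
$$\|\mathcal E(\tilde g)-\mathcal E(g)\|\le(L+1)\operatorname{dist}(\tilde g-g,\mathcal P).$$

Let $F=\sum t_j\varphi_j$ with $\max|t_j|\le1$. Then $\sigma_1(F)\le4$ by (3.1). The Taylor series of $b_a$, together with $25^\ell\le\sqrt n$ and $N\ge n/5$, shows that
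$$\|F-V_NF\|\le4\ell r_\ell^N\le4\ell e^{-\sqrt n/10}\le1.$$
With $F_0$ from Theorem 2.3(b), we have $V_NF_0\in\mathcal P$ and $\|F-V_NF_0\|\le1+3\cdot4=13$. Lemma 3.2 with $K=13(L+1)$ gives $L+1\ge\ell/22$. ∎

### 3.3 A stabilizer with logarithmic condition number

We first treat scalar functions at a fixed scale. Let $X$ be the set of complex rational functions $G$ of degree at most $n$, without poles on $\mathbb T$, with $\sigma_1(G)\le1$.

The construction assigns various objects to each $G\in X$. To estimate them, fix a pair $G,\tilde G\in X$ with $\varepsilon:=\|G-\tilde G\|\le\varepsilon_0$. Here $\varepsilon_0\le1$ is a small absolute constant, and $G=\tilde G$ is allowed. For an object $Q=Q(G)$ we put $\tilde Q:=Q(\tilde G)$ and $\delta Q:=Q-\tilde Q$. We write
$$Q\prec a\quad\text{if}\quad\|Q\|+\|\tilde Q\|\lesssim a\ \text{ and }\ \|\delta Q\|\lesssim a\varepsilon.$$
Such bounds can be added and multiplied. If $Q\prec a$ holds for all pairs with the same $a$, then $Q$ is $O(a)$-Lipschitz on all of $X$, because distant pairs are covered by boundedness.

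The stable part of $G$ can be arbitrarily large, so we begin by splitting off its large part. The function $\rho$ in the next lemma marks the arcs that contain significant details.

**Lemma 3.5.** There is a decomposition $G=R+W$, with $R$ in the disc algebra and $W$ continuous of mean zero, and there is a function $\rho$ from closed arcs to $[0,2]$, with the following properties.

(a) $\rho(I)$ is nondecreasing in $I$, tends to $0$ with the length of $I$, and satisfies $\rho(I)\prec1$. Any family of disjoint arcs with $\rho(I)>1/2$ has $\lesssim n^3$ members.

(b) If $\rho(I)<2$ or $\tilde\rho(I)<2$, then $W(x)-W(x')\prec1$ for $x,x'\in I$.

(c) $W\prec n^3$, and the harmonic extension satisfies $(1-|z|^2)\nabla W(z)\prec n^3(\beta_G(z)+\beta_{\tilde G}(z))$.

*Proof.* Obtain $Z$ from $H_G$ by replacing each singular value $s$ by $\min\{1,s/n^2\}$. Put
$$K:=H_G-n^2Z,\qquad R:=\hat G(0)+\mathcal AK,\qquad W:=n^2\mathcal AZ+\overline{\mathcal AH_{\bar G}}.$$
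The operator $n^2Z$ is the metric projection of $H_G$, in $S_2$, onto the convex set $\{\|Y\|\le n^2\}$. By uniqueness of this projection, $Z$ and $K$ are symmetric. Both the projection and its complement are nonexpansive. All differences have rank at most $2n$, so
$$n^2\|\delta Z\|_{S_2}\le\sqrt{2n}\,\varepsilon,\qquad n^2\|\delta Z\|_{S_1},\ \|\delta K\|_{S_1},\ \|\delta H_{\bar G}\|_{S_1}\le2n\varepsilon.$$
Also $\|Z\|_{S_1},\|H_{\bar G}\|_{S_1}\le n$. All ranges lie in $H_2\ominus B_GB_{\tilde G}H_2$. Thus (2.4) and (2.5) give (c), and $W$ has total variation $\lesssim n^3$.

Let $J_I:H_2\to L_2(I,dx/2\pi)$ be the restriction map. Put
$$\kappa(I):=\|J_IZ\|_{S_2},\qquad\rho(I):=\min\{2,\ \operatorname{osc}_IW+n\kappa(I)\}.$$
Then $\kappa^2$ is an absolutely continuous measure of mass at most $n$, and $n|\delta\kappa(I)|\le\varepsilon$. This proves (a), except for the bound on $\delta\rho$.

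Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}K$. Since $\Pi\le ZZ^*$, unit vectors $u\in\operatorname{ran}K$ satisfy $\|J_Iu\|\le\kappa(I)$. Write $\delta K=\Pi\,\delta K+(1-\Pi)\delta K$. The first term has range in $\operatorname{ran}K$. The second equals $-(1-\Pi)\tilde K$, so its transpose has range in $\operatorname{ran}\tilde K$. Apply (2.4) and the Cauchy–Schwarz inequality to each term:
$$\operatorname{osc}_I\delta R\le4\pi n\varepsilon\,(\kappa(I)+\tilde\kappa(I)).$$
Under the hypothesis of (b), $n\kappa(I)+n\tilde\kappa(I)\le5$. Hence $\operatorname{osc}_I\delta W\le(2+20\pi)\varepsilon$. This gives (b), and also $|\delta\rho(I)|\lesssim\varepsilon$. In the remaining case $\rho(I)=\tilde\rho(I)=2$. ∎

We fix $\varepsilon_0$ so small that $|\delta\rho(I)|\le1/10$ for all $I$. Next we approximate $W$ by few hat functions. It is essential that the remainder has a small Lipschitz constant as well as a small norm.

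**Lemma 3.6.** There is a function $W^\flat=\sum c_vh_v$ with $\lesssim n^{25}$ nonzero terms such that $W-W^\flat\prec1$ in $\|\cdot\|_{\mathcal W}$. The array defined by $s_{\rm root}=0$ and $s_v=(Ss)_v+c_v$ satisfies $s_v-W(z_v)\prec1$.

*Proof.* Let $d_v$ be $W(z_v)$ minus the mean of $W(z_u)$ over the parents $u$ of $v$. Then $W=\sum d_vh_v$, summed level by level. Put $\beta_v:=\beta_G(z_v)$. The points $z_v$ and $z_u$ are at bounded hyperbolic distance, and $\beta_G$ changes by a bounded factor over such distances. Lemma 3.5(c) therefore gives $d_v\prec n^3(\beta_v+\tilde\beta_v)$.

Put $\eta:=n^{-18}$. On the nonempty set $X_v:=\{G\in X;\ \beta_v\le\eta\}$, the function $d_v$ has modulus and Lipschitz constant $\lesssim n^3\eta$. Extend its real and imaginary parts from $X_v$ to $X$ with the same bounds, by McShane's theorem [11] and truncation. Call the extension $d_v^0$, and set $c_v:=d_v-d_v^0$. Then $c_v=0$ if $\beta_v\le\eta$, and
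$$d^0_v\prec n^3\big(\min\{\eta,\beta_v\}+\min\{\eta,\tilde\beta_v\}\big).\tag{3.2}$$
Indeed, if both $G$ and $\tilde G$ lie in $X_v$, this is the bound for $d_v$. Otherwise the right side is at least $n^3\eta$.

Recall that $1-|b_a(z)|^2=(1-|a|^2)(1-|z|^2)/|1-\bar az|^2$. Its mean over the circle $|z|=1-2^{-j}$ is at most $2^{1-j}$. Its maximum there is at most $4\min\{t,1/t\}$, where $t=2^j(1-|a|)$. With $\alpha_j:=\max_{\text{level }j}\beta_v$, it follows that
$$\sum_{\text{level }j}\beta_v\lesssim n,\qquad\sum_j\alpha_j^{1/4}\lesssim n.$$
Hence $\sum_v\beta_v^{5/4}\lesssim n^2$, so at most $O(n^2\eta^{-5/4})=O(n^{25})$ nodes have $\beta_v>\eta$. Moreover,
$$\sum_j\Big(\sum_{\text{level }j}\min\{\eta,\beta_v\}^2\Big)^{1/2}\lesssim\sum_j\big(n\sqrt{\eta\alpha_j}\big)^{1/2}\lesssim n^{3/2}\eta^{1/4}=n^{-3}.$$
By (2.2) and (3.2), the series $W-W^\flat=\sum d^0_vh_v$ and its partial sums over levels are $\prec1$ in $\|\cdot\|_{\mathcal W}$. The partial sum up to the level of $v$ takes the value $W(z_v)-s_v$ at $x_v$. ∎

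We now remove the insignificant details. Deleting their coefficients would not give a controlled Lipschitz constant, so we clip the partial sums instead. The recursion is a multiscale version of the play operator of hysteresis theory [8]. Put
$$M:=n^{28},\qquad I_v:=I(x_v,8n^3y_v).$$

**Lemma 3.7.** There is a function $f=\sum f_vh_v$ with the following properties.

(a) $f_v=0$ unless $c_v\ne0$ and $\rho(I_v)>1$.

(b) $f-W\prec1$. In particular, $\sigma_1(f)\lesssim1$ and $\sigma_1(\delta f)\lesssim\varepsilon$.

(c) The arrays $(c_v)$ and $(f_v)$ are $\prec M$ in the $\ell_1$-norm.

*Proof.* We treat real and imaginary parts separately, so we may regard $W$ and $s$ as real. Each node counts among its own ancestors. If $u$ is an ancestor of $v$, then $I_v\subseteq I_u$.

Call a node $u$ *free* if it is not the root and $\rho(I_u)<2$ or $\tilde\rho(I_u)<2$. Let $u$ be a free ancestor of $v$, and let $u'$ be $u$ or a parent of $u$. The harmonic measure of $\mathbb T\setminus I_u$ at $z_{u'}$ is $\lesssim n^{-3}$. Lemmas 3.5(b), 3.5(c) and 3.6 thus give
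$$s_{u'}-W(x_v)\prec1.\tag{3.3}$$
Let $C_1$ be an absolute bound for the modulus in (3.3), and put $w_v:=4C_1(2-\rho(I_v))$. Define $a_{\rm root}:=0$ and
$$a_v:=\operatorname{median}\{s_v-w_v,\ (Sa)_v,\ s_v+w_v\},\qquad f_v:=a_v-(Sa)_v.\tag{3.4}$$

(a) We have $|a_u-s_u|\le w_u\le w_v$ for each parent $u$ of $v$. If $c_v=0$, then $|(Sa)_v-s_v|=|(S(a-s))_v|\le w_v$, and so $f_v=0$.

Now let $\rho(I_v)\le1$. We claim that $|a_u-W(x_v)|\le3C_1$ whenever $u$ is a parent of an ancestor $u''$ of $v$ with $\rho(I_{u''})\le3/2$. By (3.3), $|s_u-W(x_v)|\le C_1$ for these $u$. We use induction on the level.

- If $u$ is the root or $\rho(I_u)>3/2$, then $|a_u-s_u|\le2C_1$, which suffices.
- Otherwise the claim holds for the parents of $u$, and $a_u$ lies between $(Sa)_u$ and $s_u$.

Applied to the parents of $v$, the claim gives $|(Sa)_v-s_v|\le4C_1\le w_v$. Again $f_v=0$.

(b) We show that $a_v-s_v\prec1$. Its modulus is at most $8C_1$. If $v$ is not free, it vanishes for both $G$ and $\tilde G$.

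Let $v$ be free, and let $u$ be $v$ or a parent of a free ancestor of $v$. By (3.3) and Lemma 3.5(a),
$$|\delta s_u-\delta W(x_v)|+|\delta w_u|\le C_2\varepsilon$$
with an absolute constant $C_2$. We claim that $|\delta a_u-\delta W(x_v)|\le C_2\varepsilon$. If $u$ is not free, then $\delta a_u=\delta s_u$. If $u$ is free, then $\delta a_u$ lies between the smallest and the largest of $(S\delta a)_u$ and $\delta s_u\pm\delta w_u$, because the median is monotone and commutes with translations. The claim follows by induction on the level. For $u=v$ it gives $|\delta a_v-\delta s_v|\le2C_2\varepsilon$.

On a sufficiently fine level, $f-W^\flat$ is the interpolant of $a-s$. Hence $f-W^\flat\prec1$, and so $f-W\prec1$. The bounds on $\sigma_1$ follow from $f=(f-W)+G-R$.

(c) We have $s_v,a_v\prec n^3$, hence $c_v,f_v\prec n^3$. Only $O(n^{25})$ nodes contribute for $G$ or $\tilde G$. ∎

Let $\Lambda$ be the least power of $2$ with $\Lambda\ge M^5$. The significant arcs of radius $\Lambda^{-j-1}$ have total length much smaller than $\Lambda^{-j}$. This allows us to construct analytic functions of high frequency that are close to $1$ on them.

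**Lemma 3.8.** For $j\ge0$ there is a polynomial $\chi_j\prec1$ with frequencies in $(2\Lambda^j,2\Lambda^{j+2})$ such that
$$1-\chi_j(x)\prec1/M\quad\text{whenever}\quad\max\{\rho,\tilde\rho\}\big(I(x,\Lambda^{-j-1})\big)\ge1.$$

*Proof.* Put $y:=\Lambda^{-j-1}$. For an open set $U\subseteq\mathbb T$ define
$$F_U(z):=\frac M{\sqrt y}\int_U(1-ze^{-\mathrm i\xi})^{-1/2}d\xi,\qquad A_U(x):=\frac M{\sqrt y}\int_U|1-e^{\mathrm i(x-\xi)}|^{-1/2}d\xi.$$
The function $F_U$ is in the disc algebra, and its integrand has argument in $[-\pi/4,\pi/4]$. On $\mathbb T$ we therefore have $|F_U|\le A_U$ and $|1+F_U|\ge1+A_U/\sqrt2$. For $U'\subseteq U$ this implies
$$\Big|\frac1{1+F_{U'}}-\frac1{1+F_U}\Big|\le2\Big(\frac1{1+A_{U'}}-\frac1{1+A_U}\Big).\tag{3.5}$$

Let $U_t$ be the union of the interiors of all arcs $I(x,y)$ with $\rho(I(x,y))>t$. By Lemma 3.5(a), applied to a maximal disjoint subfamily, $U_{1/2}$ has measure $\lesssim n^3y$. Set
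$$\Theta:=5\int_{0.6}^{0.8}\frac{dt}{1+F_{U_t}}\in H_\infty,\qquad\chi_j:=(V_{\Lambda^{j+2}}-V_{2\Lambda^j})(1-\Theta).$$
The frequencies of $\chi_j$ are as required.

Let $\tau:=\sup_I|\delta\rho(I)|$, so that $\tau\lesssim\varepsilon$ and $\tau\le0.1$. Both $U_t$ and $\tilde U_t$ lie between $U_{t+\tau}$ and $U_{t-\tau}$. For fixed $x$, the function $\mu(t):=1/(1+A_{U_t}(x))$ is nondecreasing. By (3.5),
$$|\delta\Theta(x)|\lesssim\int_{0.6}^{0.8}\big(\mu(t+\tau)-\mu(t-\tau)\big)dt\le2\tau\big(\mu(0.9)-\mu(0.5)\big).$$
Consequently
$$\Theta(x)\prec\frac1{1+A_{U_{0.9}}(x)},\qquad1-\Theta(x)\prec A_{U_{1/2}}(x).\tag{3.6}$$
The first bound gives $\chi_j\prec1$.

The convolution of $|x|^{-1/2}$ with the modulus of the kernel of $V_N$ is $\lesssim\sqrt N$. So the second bound in (3.6) gives
$$V_{2\Lambda^j}(1-\Theta)\prec My^{-1/2}\cdot n^3y\cdot\Lambda^{j/2}=Mn^3\Lambda^{-1/2}\le1/M.$$

Finally, suppose that $\rho(I(x,y))\ge1$; the case of $\tilde\rho$ is symmetric. Then $A_{U_{0.9}}\ge M$ on $I(x,y)$. The kernel of $V_{\Lambda^{j+2}}$ has absolute mass $\lesssim1/\Lambda$ outside $I(0,y)$. By (3.6), $V_{\Lambda^{j+2}}\Theta(x)\prec1/M$. The assertion follows from
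$$1-\chi_j=V_{\Lambda^{j+2}}\Theta+V_{2\Lambda^j}(1-\Theta).\qquad∎$$

**Lemma 3.9.** There is a map $\Psi$ from $X$ to the stable complex rational functions of degree at most $n^C$, with $C$ absolute, such that $\Psi(G)-G\prec\log n$.

*Proof.* For $j\ge0$ put
$$\Delta_j:=\sum_{\Lambda^{j-1}<N\le\Lambda^j}D_N,\qquad g_v:=\sum_{j\ge0}\chi_j\,\Delta_jh_v.$$
The frequencies of $\Delta_jh_v$ exceed $-2\Lambda^j$, so every term of $g_v$ is analytic. The series converges uniformly by (2.3). Thus
$$\Psi_0:=P_+G+\sum_v\big[(f_v-c_v)P_+h_v+f_vg_v\big]$$
is in the disc algebra. From $P_+G=R+P_+W$ and $\sum_j\Delta_j=P_-$ we obtain
$$\Psi_0-G=(f-W)+P_+(W-W^\flat)-\sum_j(1-\chi_j)\Delta_jf.\tag{3.7}$$
The first two terms are $\prec1$ by Lemmas 3.7 and 3.6.

*The last sum in (3.7).* Fix $x$. Let $J\ge0$ be the least integer with $\max\{\rho,\tilde\rho\}(I(x,\Lambda^{-J}))<1$. We distinguish three ranges of $j$.

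For $j\le J-2$, Lemma 3.8 gives $1-\chi_j(x)\prec1/M$. By (2.3) and Lemma 3.7(c), the sequence $(\Delta_jf(x))_j$ is $\prec M$ in $\ell_1$. These indices together contribute $\prec1$.

For $J-1\le j\le J+2$, (2.1) and Lemma 3.7(b) give $\Delta_jf\prec\log\Lambda$. These at most four indices contribute $\prec\log n$.

For $j\ge J+3$, only $N>\Lambda^{J+2}$ occur. Let $f_v\ne0$ or $\tilde f_v\ne0$. By Lemma 3.7(a), $I_v$ is not contained in $I(x,\Lambda^{-J})$. Since $8n^3\le\Lambda/2$, it follows that $y_v\ge\Lambda^{-J-1}$ or $|x-x_v|\ge\Lambda^{-J}/2$. We use the first estimate in (2.3) if $y_v\ge\Lambda^{-J-1}$, and the second otherwise. In both cases
$$\sum_{N>\Lambda^{J+2}}|D_Nh_v(x)|\lesssim1/\Lambda.$$
These indices together contribute $\prec M/\Lambda\le1$.

We conclude that $\Psi_0-G\prec\log n$.

*Rational approximation.* Put $N_0:=\Lambda^6M^8$. Let $Q_v$ be the Fejér mean of degree $N_0$ in the variable $w=b_{z_v}(z)$. This is a linear contraction that does not depend on $G$. It maps the disc algebra to stable rational functions of degree at most $N_0$.

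Let $g$ be one of $P_+h_v$, $g_v$, $\tilde g_v$ or, if $\varepsilon>0$, $\delta g_v/\varepsilon$. Each has the form
$$g=\lambda h_v+\sum_j\xi_j\Delta_jh_v,$$
where $|\lambda|\le1$ and $\xi_j$ is a polynomial of degree at most $2\Lambda^{j+2}$ with $\|\xi_j\|\lesssim1$. Delete the terms $\xi_jD_Nh_v$ with $N>M/y_v$. Then multiply by the cut-off $\min\{1,(2-|x-x_v|/(My_v))_+\}$. By (2.3), the resulting function $g^*$ satisfies $\|g-g^*\|\lesssim1/M$.

Each $\xi_jD_Nh_v$ is a trigonometric polynomial of degree $\lesssim\Lambda^3N$ and norm $\lesssim1$. By Bernstein's inequality, $g^*$ has Lipschitz constant $\lesssim\Lambda^3M/y_v$ in $x$. On its support, $|b_{z_v}'|\gtrsim1/(M^2y_v)$. So its Lipschitz constant in $w$ is $\lesssim\Lambda^3M^3$, and
$$\|g-Q_vg\|\lesssim1/M+\Lambda^3M^3N_0^{-1/2}\lesssim1/M.$$
Now define
$$\Psi(G):=P_+G+\sum_vQ_v\big[(f_v-c_v)P_+h_v+f_vg_v\big].\tag{3.8}$$
By Lemma 3.7(c), $\Psi(G)-\Psi_0\prec1$. The degree of $\Psi(G)$ is $\lesssim n^{25}N_0$, which is at most $n^C$ because $n\ge2$. ∎

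It remains to remove the normalization $\sigma_1(G)\le1$.

**Theorem 3.10.** There is a stabilizer $\Phi$ on $\mathcal R_{n,n}$ such that, with an absolute constant $C$,
$$\operatorname{cond}\Phi\le C\sqrt{pm}\,\log n,\qquad\|G-\Phi(G)\|\le C\sqrt{pm}\,\log n\cdot\sigma_1(G),\qquad\operatorname{ord}\Phi(G)\le pm\,n^C.$$

*Proof.* If $G\in\mathcal R_{n,n}$ and $\sigma_1(G)\le1$, then every entry of $G$ is in $X$. Apply $\Psi$ to each entry, and replace the result $F$ by $\frac12\big(F(z)+\overline{F(\bar z)}\big)$. This gives a matrix $G+T(G)\in RH_\infty$. By Lemma 3.9, $T$ is bounded by $K$ and is $K$-Lipschitz, with $K\lesssim\sqrt{pm}\log n$.

Let $(\lambda_i)_{i\in\mathbb Z}$ be the piecewise linear partition of unity on $(0,\infty)$ with $\lambda_i(2^{i-1})=1$ and $\operatorname{supp}\lambda_i=[2^{i-2},2^i]$. Put $\lambda_i(0)=0$ and
$$\Phi(G):=G+\sum_i\lambda_i(\sigma_1(G))\,2^i\,T(2^{-i}G),\tag{3.9}$$
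where terms of weight zero are omitted.

If $G$ is stable, then $\Phi(G)=G$. Otherwise $\Phi(G)$ is a convex combination of at most two stable matrices $G+2^iT(2^{-i}G)$, with $2^i\le4\sigma_1(G)$. This proves the bounds on the error and the order.

The function $\sigma_1$ is $1$-Lipschitz, and $\lambda_i$ is $2^{2-i}$-Lipschitz. So each term of the sum in (3.9) is $5K$-Lipschitz. At most four terms are nonzero for a given pair of systems. Hence $\operatorname{cond}\Phi\le1+20K$. ∎

Lemma 3.1 and Theorems 3.3, 3.4 and 3.10 combine to the main result.

**Theorem 3.11.** There are absolute constants $c,C>0$ such that, for all $p,m\ge1$, $n\ge2$ and $1\le k\le n$,
$$c\min\{k,\log n\}\ \le\ L_{n,k}\ \le\ \min\{4k+1,\ C\sqrt{pm}\,\log n\}$$
and
$$\max\Big\{1,\ \frac1\pi\Big\lfloor\frac k4\Big\rfloor-1\Big\}\ \le\ L_{n,k}^{\rm split}\ \le\ 4k+1.$$
The upper bounds are achieved by stabilizers whose values have order at most $pm\,n^C$. The lower bounds hold without any restriction on that order.

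## 4 Application

### Algorithm

**Input:** $G\in\mathcal R_{n,n}$.

**Output:** the stable system $\Phi(G)$ of Theorem 3.10.

1. Compute $\sigma_1(G)$, for example as in [9]. If it is zero, return $G$. Otherwise carry out steps 2–5 for each entry of $2^{-i}G$, for the at most two indices $i$ with $\lambda_i(\sigma_1(G))\ne0$.
2. Clip the Hankel singular values of the stable part at $n^2$ to obtain $W$ and $\rho$ (Lemma 3.5).
3. Form the sparse coefficients $c_v$ (Lemma 3.6).
4. Run the recursion (3.4).
5. Form the cut-offs $\chi_j$ (Lemma 3.8) and the rational function (3.8).
6. Make the coefficients real and combine the results by (3.9).

If $G$ is within $\varepsilon$ of a stable system $G_0$ of any order, then $\sigma_1(G)\le\varepsilon$. Hence $\|\Phi(G)-G_0\|\lesssim\sqrt{pm}\,\varepsilon\log n$. Likewise, if a family of models in $\mathcal R_{n,n}$ is Lipschitz in a parameter, the stabilized family is Lipschitz with a constant larger by a factor $O(\sqrt{pm}\log n)$. This holds even where the number of unstable poles changes.

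### Examples

The first two examples illustrate well-known phenomena.

**Example 4.1.** Let $\lambda_j=100^j$ and
$$F(s):=\sum_{j=1}^k\Big(\frac{\lambda_j}{s+\lambda_j}+\frac{\lambda_j}{s-\lambda_j}\Big).$$
Then $|F(\mathrm i\omega)|=\sum_j2\lambda_j|\omega|/(\lambda_j^2+\omega^2)\le3/2$, whereas $F_+(0)=k$. The $RH_2$-approximation amplifies the perturbation $\varepsilon F$ of the zero system by at least $2k/3$. The stabilizer of Theorem 3.10, with $n=2k$, amplifies it by $O(\log2k)$.

**Example 4.2.** On $\mathbb T$, let $G_t=z^{-2}+tz^{-1}$ with $t\ge0$. Its Hankel norm is $\lambda=(t+\sqrt{t^2+4})/2$. For $t>0$,
$$G_t-\frac t{\lambda+z}=\lambda z^{-2}\,\frac{1+\lambda z}{\lambda+z}$$
has constant modulus $\lambda$. So $t/(\lambda+z)$ is the optimal $RH_\infty$-approximation, which is unique in the scalar case [1]. Its value at $z=-1$ tends to $2$ as $t\downarrow0$, while the optimal approximation of $G_0$ is $0$. The optimal $RH_\infty$-approximation therefore has infinite condition number already for $n=k=2$.

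**Example 4.3.** One may try to regularize the Nehari step by using a suboptimal level, such as $\gamma=1.001\,\sigma_1$ in the experiments of [9]. By Theorem 3.3, no choice of the level or of the free parameter in the Nehari solution gives a condition number $o(k)$, as long as the choice depends only on $G_-$.

### Limitations

The condition numbers above refer to perturbations of the transfer function, not of the matrices of a realization. The exponent in the order bound of Theorem 3.10 is large, and we make no claim about running time. We also leave three questions open: whether the logarithmic bound is possible with $\operatorname{ord}\Phi(G)\le n$, whether it is possible with error $O(\sigma_1(G))$, and whether the factor $\sqrt{pm}$ can be removed.

## Literature

[1] V. M. Adamjan, D. Z. Arov, M. G. Kreĭn, Infinite Hankel matrices and generalized problems of Carathéodory–Fejér and F. Riesz, *Funkcional. Anal. i Priložen.* 2 (1968), no. 1, 1–19.

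[2] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, AMS, 2000.

[3] J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, *Acta Math.* 152 (1984), 1–48.

[4] K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Internat. J. Control* 39 (1984), 1115–1193.

[5] A. A. Gonchar, L. D. Grigoryan, On estimates of the norm of the holomorphic component of a meromorphic function, *Mat. Sb.* 99(141) (1976).

[6] I. V. Gosea, A. C. Antoulas, Stability preserving post-processing methods applied in the Loewner framework, *IEEE Workshop on Signal and Power Integrity*, 2016.

[7] P. W. Jones, $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane, *Acta Math.* 150 (1983), 137–152.

[8] M. A. Krasnosel'skiĭ, A. V. Pokrovskiĭ, *Systems with Hysteresis*, Springer, 1989.

[9] M. Köhler, Optimal $RH_2$- and $RH_\infty$-approximation of unstable descriptor systems, arXiv:1203.5952, 2012.

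[10] J. Lindenstrauss, On nonlinear projections in Banach spaces, *Michigan Math. J.* 11 (1964), 263–287.

[11] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[12] V. V. Peller, Hankel operators and continuity properties of best approximation operators, *Leningrad Math. J.* 2 (1991), 139–160.

[13] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[14] W. Rudin, Projections on invariant subspaces, *Proc. Amer. Math. Soc.* 13 (1962), 429–432.
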